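# How Much Does the Approximation Cost? Nearly Tight Bounds for Stable $k$-Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-median objective on instances with the $(1+\alpha,\varepsilon)$-property of Balcan, Blum and Gupta. Schalekamp, Yu and van Zuylen obtained the ratio $1+\frac{2\alpha}{10+\alpha}$ when every target cluster has at least $(3+10/\alpha)\varepsilon n+2$ points. Awasthi, Blum and Sheffet obtained the ratio $1+\delta$ for clusters of more than $\varepsilon n$ points, in polynomial time with exponent $O(1/(\alpha\delta))$.

We improve both results. First, under the hypothesis of Schalekamp et al., local search with swaps of size $p$ achieves the ratio $1+\frac{\min\{\alpha,1\}}{(5+\alpha)p}$. Second, if the target clusters have at least $\beta\varepsilon n$ points, for any $\beta>0$, then the ratio $1+\delta$ can be achieved with exponent $O(E)$, where

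$$E=E(\alpha,\beta,\delta)=1+\frac1\beta\left(1+\frac1\alpha+\frac1{(1+\alpha)\delta}\right).$$

In particular, the product of $1/\alpha$ and $1/\delta$ becomes a sum. Finally, under the randomized Satisfiability Hypothesis, and for $\delta$ below an absolute constant, the exponent cannot be lowered to $E^{1-\gamma}$ for any $\gamma>0$, whichever term of $E$ dominates.

## 1 Introduction

The $k$-median objective often stands in for something we cannot evaluate, namely the distance to an unknown correct clustering. Balcan, Blum and Gupta [3] study instances on which this substitution is justified: every clustering of cost at most $1+\alpha$ times the optimum differs from the target on at most $\varepsilon n$ points. They show how to get close to the target on such instances without optimizing the objective.

The property alone does not make the objective easier to approximate [3]. Schalekamp, Yu and van Zuylen [14] discovered that it does once the target clusters are large. Their main theorem gives the ratio

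$$1+\frac1{1/2+5/\alpha}=1+\frac{2\alpha}{10+\alpha}$$

for clusters of at least $(3+10/\alpha)\varepsilon n+2$ points. Awasthi, Blum and Sheffet [2] gave an approximation scheme that only needs clusters of more than $\varepsilon n$ points.

Every ratio above 1 is therefore attainable for fixed $\alpha$, and the remaining question is how much time a given ratio requires. In this paper we answer it almost exactly.

### 1.1 Our contributions

Let $X$ be the metric space, and let $\rho=\min\{\alpha,1\}/(5+\alpha)$.

Under the hypothesis of [14], we obtain the ratio $1+\rho/p$ in time $|X|^{O(p)}$, for every integer $p\ge1$ (Theorem 1). Already for $p=1$ this is better than the ratio of [14] for every $\alpha$. It never exceeds $7/6$, whereas their ratio is $4/3$ at $\alpha=2$ and tends to 3. For small $\alpha$, the exponent needed for the ratio $1+\delta$ drops from the $O(1/\delta)$ that follows from [2] to $O(1+\alpha/\delta)$.

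For clusters of at least $\beta\varepsilon n$ points, we obtain the ratio $1+\delta$ in time $|X|^{O(E)}$ (Theorem 4). The theorem needs no lower bound on any single cluster, only on the total size of the few smallest. Both algorithms are deterministic, and neither takes $\alpha$, $\varepsilon$ or the optimal value as input.

We then prove a conditional lower bound that matches both exponents up to a factor $E^{o(1)}$ (Theorem 6).

### 1.2 Related Work

For general instances, Arya et al. [1] analyze local search, Cohen-Addad et al. [5] achieve a ratio arbitrarily close to 2, and a recent preprint [11] announces a ratio arbitrarily close to $1+2/e$. We only use the consequence of [1] that a 4-approximation can be found in deterministic polynomial time.

The closest work is that of Awasthi et al. [2]. They deduce from the $(1+\alpha,\varepsilon)$-property that deleting an optimal center is expensive, and give a scheme for all instances with this weaker feature. Cohen-Addad and Schwiegelshohn [6] show that local search is also a scheme for such instances. The papers [4, 5] treat a related stability notion with a running time whose exponent does not depend on the stability parameter, at ratios near 1.89 and 2. The paper [4] also bounds the cost of a local optimum by how much its clusters cross the optimal ones.

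Several of our tools come from these works. Bounding the number of points that are nearly tied between two centers is due to [3]. Guessing a few exceptional centers is the approach of [2]. Matching the centers of an approximate solution to optimal ones, and testing one large swap along with many single swaps, appear in [6]. Our convergence argument follows Friggstad et al. [8]. Our gain comes from charging the error only to the $O(\varepsilon n)$ nearly tied points. The reduction in [2] discards this information.

The lower bound combines the variable grouping of Pătraşcu and Williams [13], the covering construction of Guha and Khuller [9], and an adaptation of Ta-Shma's proof of the Isolation Lemma [16].

## 2 Problem Definition

### 2.1 $k$-median Problem

An instance consists of a finite metric space $(X,d)$, a set $V\subseteq X$ of $n$ points, and an integer $k\le n$. A *solution* is a $k$-tuple $S$ of centers from $X$. Its cost is $\mathrm{cost}(S)=\sum_{x\in V}d(x,S)$, and $OPT$ is the minimum cost. We assume $k\ge2$ and $OPT>0$, since otherwise our algorithms are exact.

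A *clustering* is a partition of $V$ into $k$ possibly empty parts. Its cost is obtained by serving each part from a best single center in $X$, called its 1-median. A solution *induces* a clustering by sending each point to a closest center, with ties broken arbitrarily.

A *$p$-swap* replaces at most $p$ entries of a solution. To *recenter* a solution is to replace it by the 1-medians of its induced clustering. This never increases the cost.

### 2.2 Setting of Balcan, Blum and Gupta

The distance between two clusterings is $\min_\pi\sum_i|C_i\setminus C'_{\pi(i)}|$, where $\pi$ ranges over permutations. It satisfies the triangle inequality. Each instance has an unknown target clustering $C_1^*,\dots,C_k^*$.

**Definition 1.** *An instance has the $(1+\alpha,\varepsilon)$-property if every clustering of cost at most $(1+\alpha)OPT$ is within distance $\varepsilon n$ of the target.*

As in [3, 14], the definition ranges over all partitions. We take $\alpha>0$ and $1/n\le\varepsilon\le1$, and write $m=\lfloor\varepsilon n\rfloor\ge1$. (Below $1/n$ the property does not depend on $\varepsilon$, so size bounds in units of $\varepsilon n$ say nothing.)

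Fix an optimal solution $o_1,\dots,o_k$ with induced clusters $O_1,\dots,O_k$, labeled so that $\sum_i|C_i^*\setminus O_i|\le m$. No $O_i$ is empty, since an unused center could be moved to a point of positive cost. For $x\in O_i$, let $w(x)=d(x,o_i)$ and $g(x)=\min_{j\ne i}d(x,o_j)-w(x)$. The triangle inequality gives

$$d(o_i,o_j)\ge g(x)\qquad\text{for }x\in O_i\text{ and }j\neq i,\tag{1}$$

$$\sum_i|O_i|\,d(o_i,S)\le OPT+\mathrm{cost}(S)\qquad\text{for every solution }S.\tag{2}$$

Moreover, if $x\in O_i$ and $s_j$ is a closest center to $x$ in $(s_1,\dots,s_k)$, then

$$d(x,o_j)\le d(x,s_i)+d(s_j,o_j)\le w(x)+d(s_i,o_i)+d(s_j,o_j).\tag{3}$$

### 2.3 Algorithm for Large Clusters

> **SwapLarge, with parameter $p\ge1$**
>
> Compute a 4-approximate solution $S$.
>
> Repeat $\lceil2k\ln(75np^2)\rceil$ times: replace $S$ by a cheapest solution reachable by a $p$-swap.
>
> Recenter $S$ and return the result.

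### 2.4 Algorithm for the General Case

> **SwapGeneral, with parameter $p\ge0$**
>
> Compute a 4-approximate solution $S$.
>
> Recenter every solution reachable from $S$ by a $p$-swap.
>
> Return the cheapest result.

The empty swap is allowed in both algorithms. For $p\le k$, both run in time $(k|X|)^p|X|^{O(1)}$.

## 3 Theoretical Aspects of the Algorithms

We start with the setting of [14, Theorem 1].

**Theorem 1.** *Suppose an instance has the $(1+\alpha,\varepsilon)$-property and every target cluster has at least $(3+10/\alpha)\varepsilon n+2$ points. Then, for every integer $p\geq1$, SwapLarge returns a solution of cost at most*

$$\left(1+\frac{\min\{\alpha,1\}}{(5+\alpha)\,p}\right)OPT.$$

*Proof.* Let $N=(3+10/\alpha)m+2$ and $D=\alpha OPT/(m+1)$. Then $|O_i|\ge N-m$ for all $i$. Since $m\ge1$,

$$(N-2m)D=\frac{(\alpha+10)m+2\alpha}{m+1}\,OPT\ge(5+\alpha)OPT.\tag{4}$$

Call $x$ *red* if $g(x)\le D$. We first recall the argument of [3] that at most $m$ points are red. Suppose there are more, and let $m_0=\sum_i|C_i^*\setminus O_i|\le m$. Choose $m+1-m_0$ red points in $\bigcup_i(O_i\cap C_i^*)$ and move each to its second closest optimal center. The new clustering costs at most $(1+\alpha)OPT$. The identity matching to the target misclassifies exactly $m+1$ points, and any other matching misclassifies at least $N-(m+1)>m$. This contradicts the property.

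Each $O_i$ thus contains a point that is not red. By (1), $d(o_i,o_j)>D$ for all $i\ne j$.

Now let $S$ be any solution of cost $(1+z)OPT$ with $z\le3$. Every solution held by the algorithm is of this kind. Put $\Delta_i=d(o_i,S)$ and $\Sigma=\sum_i\Delta_i$. By (2) and (4),

$$\Sigma\le\frac{(2+z)OPT}{N-m}<D.\tag{5}$$

No entry of $S$ can therefore be closest to two optimal centers, and we may order $S$ so that $d(s_i,o_i)=\Delta_i$. Let $C_1,\dots,C_k$ be the induced clustering, and let $b=\sum_i|O_i\setminus C_i|$. By (3) and (5), each of these $b$ points is red, so $b\le m$.

**Claim 2.** $b\Sigma\le(\rho+z/3)\,OPT$.

From $b\le m$, (5) and $N-m\ge(2+10/\alpha)m$, we get

$$b\Sigma\le(1+z/2)\frac{\alpha}{5+\alpha}\,OPT.$$

For a second bound, consider $w(x)+d(x,S)$. It is at least $\Delta_i$ for $x\in O_i\cap C_i$. For $x\in O_i\cap C_j$ with $j\ne i$, it is at least $d(o_i,s_j)\ge D-\Delta_j\ge\Delta_i+D-\Sigma$. Summing over $x$ gives

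$$(2+z)OPT\ge(N-m)\Sigma+b(D-\Sigma)\ge(N-2m)\Sigma+bD.\tag{6}$$

The inequality of arithmetic and geometric means, together with (4), now gives $b\Sigma\le(1+z/2)^2OPT/(5+\alpha)$.

The two bounds imply $b\Sigma\le\rho(1+z/2)^2OPT$. The claim follows because $(1+z/2)^2\le1+2z$ and $\rho\le1/6$. ◇

Form one group from the $\min\{p,k\}$ indices with the largest $\Delta_i$, and make every other index a group by itself. For a group $G$, let $S^G$ be obtained from $S$ by replacing $s_i$ with $o_i$ for all $i\in G$. This is a $p$-swap.

**Claim 3.** $\displaystyle\sum_G\big(\mathrm{cost}(S^G)-\mathrm{cost}(S)\big)\le-z\,OPT+\frac{b\Sigma}{p+1}$.

Fix $x\in O_i\cap C_j$. A swap whose group does not contain $j$ cannot increase the cost of $x$. If $i$ and $j$ are in the same group, and in particular if $i=j$, serve $x$ from $o_i$ in the swap of that group. Then $x$ contributes at most $w(x)-d(x,S)$ to the sum.

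If $i$ and $j$ are in different groups, we have two options.

- Use $o_i$ in the swap containing $i$, and $o_j$ in the swap containing $j$. The contribution is at most $w(x)-d(x,S)+\Delta_j$.
- Use $s_j$ in the swap containing $i$, and $s_i$ in the swap containing $j$. The contribution is at most $w(x)-d(x,S)+\Delta_i$.

One of $i,j$ lies outside the first group, so $\min\{\Delta_i,\Delta_j\}\le\Sigma/(p+1)$. At most $b$ points fall in this case, and summing over $x$ proves the claim. ◇

Let $z^*=\rho/(p+2/3)$. By the two claims, the sum in Claim 3 is at most $-\frac{p+2/3}{p+1}(z-z^*)OPT$. There are at most $k$ groups. So while $z>z^*$, each iteration multiplies $z-z^*$ by at most $1-1/(2k)$. Since $z$ never increases, the loop ends with

$$z\le z^*+\frac1{25np^2}.$$

We have $\alpha\ge10/n$, because $N\le n$. If also $\alpha\le5n$, then $\rho\ge1/(10n)$, and hence

$$\frac\rho p-z^*\ge\frac{2\rho}{5p^2}\ge\frac1{25np^2}.$$

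This gives $z\le\rho/p$. If instead $\alpha>5n$, then $D>5\,OPT$, because $m+1\le N\le n$. In this case (6) forces $b=0$, and recentering produces an optimal solution. □

With smaller clusters, an approximate solution may miss some optimal centers altogether. We show that one swap can supply these centers, after which one recentering step suffices.

**Theorem 4.** *Let $\delta>0$ and*

$$\lambda=17+\frac{60}\alpha+\frac{280}{(1+\alpha)\delta}.$$

*Suppose an instance has the $(1+\alpha,\varepsilon)$-property and any $p+1$ target clusters together contain more than $\lambda\varepsilon n$ points. Then SwapGeneral returns a solution of cost at most $(1+\delta)OPT$.*

*In particular, if every target cluster has at least $\beta\varepsilon n$ points, then $p=\lfloor\lambda/\beta\rfloor$ gives the ratio $1+\delta$ in time $|X|^{O(E)}$.*

*Proof.* This time let $D=\alpha OPT/(3m)$, and again call $x$ red if $g(x)\le D$. We need a variant of [3, Lemma 3.1].

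**Claim 5.** *At most $16m$ points are red.*

Suppose there are more. Declare each optimal cluster a sender or a receiver by a fair coin flip. For some outcome, at least a quarter of the red points lie in a sender and have the center of a receiver as their second closest center. In each sender, mark half of these points, rounding up. More than $2m$ points are marked.

Move exactly $2m+1$ marked points to their second closest centers. The resulting clustering $C_1,\dots,C_k$ costs at most $OPT+(2m+1)D\le(1+\alpha)OPT$.

We check that the identity maximizes $\sum_i|O_i\cap C_{\pi(i)}|$. Compared with the identity, the term of $i$ can increase only if $i$ is a sender and $j=\pi(i)$ is a receiver. It then increases by at most 1, since at most $\lceil|O_i|/2\rceil$ points left $O_i$. But then $\pi(j)\ne j$, so the term of $j$ falls from $|O_j|\ge1$ to 0. Different indices $i$ give different indices $j$.

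The new clustering is therefore at distance $2m+1$ from the optimal one. This is impossible, since both are within distance $m$ of the target. ◇

Let $S$ be the initial solution, and set

$$\Delta=\min\left\{\frac D4,\ \frac{\delta(1+\alpha)OPT}{56m}\right\}.$$

Let $I$ be the set of indices $i$ for which $O_i$ is entirely red or $d(o_i,S)>\Delta$. By Claim 5 and (2),

$$\sum_{i\in I}|C_i^*|\le m+\sum_{i\in I}|O_i|\le17m+\frac{5\,OPT}\Delta\le\lambda m.$$

Hence $|I|\le p$.

For $i\notin I$, (1) gives $d(o_i,o_j)>D$ for every $j\ne i$. The entries of $S$ closest to the centers $o_i$ with $i\notin I$ are therefore distinct. Keep these entries, and replace the others by the centers $o_i$ with $i\in I$. This $p$-swap gives a solution $(s_1,\dots,s_k)$ with $d(s_i,o_i)\le\Delta$ for all $i$, and $s_i=o_i$ for $i\in I$.

Let $C_1,\dots,C_k$ be the clustering it induces. After recentering, the cost is at most $\sum_j\sum_{x\in C_j}d(x,o_j)$. By (3), the *excess* $d(x,o_j)-w(x)$ of a point $x\in O_i\cap C_j$ is at most $2\Delta$, and it is zero if $i,j\in I$.

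Suppose the excess of $x$ is positive. Then $i\ne j$, so $x$ is red. Also, one of $i,j$ is outside $I$, so

$$D<d(o_i,o_j)\le2w(x)+2\Delta,$$

which gives $w(x)>D/4$. The number of points with positive excess is thus at most

$$\min\left\{16m,\frac{4\,OPT}{D}\right\}=\min\left\{16m,\frac{12m}\alpha\right\}\le\frac{28m}{1+\alpha}.$$

Their total excess is at most $56m\Delta/(1+\alpha)\le\delta\,OPT$. □

Our last result shows that each term of $E$ is needed. We use the randomized form of the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [15]: there is no $\zeta>0$ for which a bounded-error algorithm decides 3SAT on $s$ clauses in time $2^{O(s^{1-\zeta})}$. We do not assume the stronger Exponential Time Hypothesis; see [10] for the two hypotheses. The proof is in Appendix A.

**Theorem 6.** *Assume SH. There is a constant $\delta_0>0$ for which the following holds. Let $(\alpha_t,\beta_t,\delta_t)_{t\ge1}$ be positive rationals, computable in time $\mathrm{poly}(t)$, with $\delta_t\le\delta_0$ and $E(\alpha_t,\beta_t,\delta_t)=\Theta(t)$. Let $0<\gamma<1$.*

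*Then no bounded-error algorithm, given $t$, $\varepsilon$, and an instance with the $(1+\alpha_t,\varepsilon)$-property whose target clusters have at least $\beta_t\varepsilon n$ points, finds a $(1+\delta_t)$-approximation in time $2^{\mathrm{poly}(t)}|X|^{O(t^{1-\gamma})}$. This holds even if $X=V$.*

**Remark 1.** The sequence only specifies how the parameters vary as $E$ grows, and any of them may be held fixed. For $\beta=5+10/\alpha$, the instances satisfy the hypothesis of Theorem 1, and $E=\Theta(1+\rho/\delta)$. So the exponent of Theorem 1, with $p=\lceil\rho/\delta\rceil$, is also nearly optimal.

## 4 Comparison to other methods

The table lists exponents of $|X|$ in the running time, for $\alpha,\delta\le1$.

| Smallest target cluster | Goal | From [2] | This paper |
|---|---|---|---|
| $\ge(3+10/\alpha)\varepsilon n+2$ | ratio $1+\delta$ | $O(1/\delta)$ | $O(1+\alpha/\delta)$ |
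| $\ge(3+10/\alpha)\varepsilon n+2$ | ratio $1+\alpha/100$ | $O(1/\alpha)$ | $O(1)$ |
| $>\varepsilon n$ | ratio $1+\delta$ | $O(1/(\alpha\delta))$ | $O(1/\alpha+1/\delta)$ |
| $>\varepsilon n$ | distance $\le\varepsilon n$ to the target | $O(1/\alpha^2)$ | $O(1/\alpha)$ |

The last row takes $\delta=\alpha$. In the first two rows we give [2] the benefit of (4), which shows that deleting an optimal center adds at least $(5+\alpha)OPT$ to the cost. With this observation, the saving of Theorem 1 over [2] is asymptotic only when $\alpha$ is small. For $\alpha\ge1$, its contribution is the explicit ratio.

## 5 Conclusion and Open Problems

We have improved the ratio of [14] and the exponent of [2], and shown under SH that the resulting trade-off among stability, cluster size and accuracy is nearly the best possible.

The lower bound leaves a factor $E^{o(1)}$ in the exponent. It also does not exclude running times with an arbitrary function of the parameters as a multiplicative factor. Finally, it concerns the objective value. We do not know whether an exponent near $1/\alpha$ is needed merely to get within distance $\varepsilon n$ of the target when the smallest cluster has $\Theta(\varepsilon n)$ points.

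## A Proofs

*Proof of Theorem 6.* We use the nearly linear PCP theorem [7], with the degree reduction of [12], in the following form. There are an integer $K\ge1$ and a rational $\eta\in(0,1]$ such that a 3CNF formula with $s$ clauses can be mapped in polynomial time to a 3CNF formula $\varphi$ with these properties:

- It has $v\le s\,\mathrm{polylog}(s)$ variables, each occurring in at most $K$ clauses.
- If the original formula is satisfiable, so is $\varphi$.
- Otherwise, every assignment violates at least $\eta v$ clauses of $\varphi$.

**The instance.** The construction takes integers $2\le q\le v$, $W\ge1$ and $H\ge2K+6$, and weights $\omega\in\{0,\dots,W+1\}^v$. Split the variables into $q$ groups of size at most $h=\lceil v/q\rceil\le 2v/q$. An *item* is a variable or a clause. The number $J$ of items satisfies $v\le J\le(K+1)v$. Set

$$u=\frac{\eta}{4(2K+W+1)},\qquad r=q2^h,\qquad R=rJ,\qquad M=JH2^h.$$

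Note that $qM=RH$ and $u(W+2)\le1/4$.

For each group $i$, create a *block* of $M$ points. Label them with assignments to that group so that every assignment occurs. For each item, create $r$ points, called *probes*. Let $X=V$ consist of all these points, and let $k=q$. Then $n=qM+R\le2qM$.

Distinct points of one block are at distance 1. A probe and a point of block $i$ with label $y$ are at distance $H+f$, where $f$ is defined as follows.

- For a probe of a variable $l$ in group $i$, $f=u\omega_ly_l$.
- For a probe of a clause, $f=(j-1)u$ if the $j$th literal is the first that $y$ makes true.
- For a probe of a clause in which $y$ makes no literal true, $f=1-u$ if the first literal belongs to group $i$.
- In all other cases, $f=1$.

All remaining distances between distinct points are $H+1$. This is a metric, because every distance that is not within a block lies in $[H,H+1]$.

A probe *touches* block $i$ if its item involves a variable of group $i$. Each block is touched by at most $r(K+1)h\le2(K+1)M/H\le M$ probes.

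Call a solution *canonical* if it has one center in each block. Its labels form an assignment $a$. Block points are served within their block, and a probe pays

- $H+u\omega_la_l$ if it belongs to variable $l$;
- $H+(j-1)u$ if it belongs to a clause whose first true literal is the $j$th;
- $H+1-u$ if it belongs to a violated clause.

For every point, all other centers are at least $u$ farther away. The cost is $A+rF_\omega(a)$, where

$$A=q(M-1)+RH,\qquad F_\omega(a)=F_0(a)+u\sum_l\omega_la_l,$$

and $F_0$ collects the clause terms. This cost is at most $qM+R(H+1)\le3qM$.

**Claim 7.** *Suppose a solution $S$ misses $\mu$ blocks. Form a canonical solution $S'$ by keeping one center in each block that $S$ meets and moving the $\mu$ surplus centers to the missed blocks. Then $\mathrm{cost}(S)\ge\mathrm{cost}(S')+5\mu M$.*

Each point of a missed block saves at least $H-1$. Each surplus center, as a point to be served, loses at most $H+1\le M$. Other block points lose nothing. Any other probe loses at most 1, and only if it touches a block containing a surplus center. The net saving is at least $\mu M(H-3)\ge5\mu M$. ◇

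Hence $OPT=A+r\min_aF_\omega(a)\le3qM$. A satisfying assignment has $F_\omega\le2uKv+u(W+1)v=\eta v/4$. If $\varphi$ is unsatisfiable, every assignment has $F_\omega\ge(1-u)\eta v\ge\eta v/2$. Therefore, for every $\omega$,

$$OPT\le A+\frac{r\eta v}4\ \text{ if $\varphi$ is satisfiable},\qquad OPT\ge A+\frac{r\eta v}2\ \text{ otherwise}.\tag{7}$$

**Stability.** Call $\omega$ *isolating* if some $a^*$ satisfies $F_\omega(a)\ge F_\omega(a^*)+u\|a-a^*\|_1$ for all $a$.

**Claim 8.** *A uniformly random $\omega$ is isolating with probability at least $\exp(-2v/W)$.*

We adapt the injection of [16]. For $\omega\in\{1,\dots,W\}^v$, choose a minimizer $a^*$ of $F_\omega$. Set $\omega'_l=\omega_l-1$ if $a_l^*=1$, and $\omega'_l=\omega_l+1$ otherwise. Then

$$F_{\omega'}(a)-F_{\omega'}(a^*)=F_\omega(a)-F_\omega(a^*)+u\|a-a^*\|_1,$$

so $\omega'$ is isolating. It determines its unique minimizer $a^*$, and hence determines $\omega$. At least $W^v$ of the $(W+2)^v$ weight vectors are therefore isolating. ◇

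Let the target be induced by a canonical optimal solution, with assignment $a^*$. Each target cluster contains a block, so it has at least $M$ points.

**Claim 9.** *Every clustering of cost $\Phi\le(1+\alpha)OPT$ is within distance*

*(a) $7(1+\alpha)qM/H$ of the target, for every $\omega$;*

*(b) $3(K+3)\alpha qM/u$ of the target, if $\omega$ is isolating.*

Let $S$ consist of the 1-medians of the parts, with arbitrary centers for empty parts. Take $\mu$ and $S'$ from Claim 7. At most $\mu$ blocks contain two or more entries of $S$. Call a block *regular* if it contains exactly one. Match the target cluster of each regular block to the part served by that entry, and complete the matching arbitrarily.

For (a), a block point served from outside its block pays at least $H$. There are thus at most $3(1+\alpha)R$ such points. They include all points of missed blocks, so $\mu M\le3(1+\alpha)R$. Every other misclassified point is a probe or lies in a block with several centers. The total is at most $3(1+\alpha)R+R+\mu M\le7(1+\alpha)R$, and $R=qM/H$.

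For (b), let $a$ be the assignment of $S'$. We have $\Phi\ge\mathrm{cost}(S)\ge\mathrm{cost}(S')\ge OPT$, so each consecutive difference is at most $\alpha OPT$. By Claim 7 and isolation, each of

$$\Phi-\mathrm{cost}(S),\qquad5\mu M,\qquad ru\|a-a^*\|_1$$

is at most $\alpha OPT$. Set aside the following points:

- the points of the at most $2\mu$ irregular blocks, the probes touching those blocks, and the at most $\mu$ probes that are centers, which makes at most $5\mu M$ points;
- the probes involving a variable on which $a$ and $a^*$ differ, of which there are at most $r(K+1)\|a-a^*\|_1$.

A remaining probe has the same distances to the centers of the blocks it touches as in the optimal solution. Its distance to every other center is $H+1$. A remaining block point is within distance 1 of its block's center, and at distance at least $H$ from the others.

So every remaining point is closer, by at least $u$, to the center matched with its target cluster than to any other. At most $(\Phi-\mathrm{cost}(S))/u$ of these points are misclassified. The total is at most

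$$\left(1+\frac{K+1}u+\frac1u\right)\alpha OPT\le\frac{3(K+3)\alpha qM}u.\qquad◇$$

**Choice of parameters.** Let $\xi=\eta/(13(K+1))$ and $\delta_0=\xi/(2K+6)$. Suppose an algorithm as in the theorem exists. We may assume that $v$ is large.

Put $t=\lceil v^\sigma\rceil$, where the constant $\sigma>0$ is so small that $t$ and both $\mathrm{poly}(t)$ bounds in the theorem are at most $\sqrt v$. Write $(\alpha,\beta,\delta)=(\alpha_t,\beta_t,\delta_t)$, and take

$$H=\lfloor\xi/\delta\rfloor,\qquad W=\lceil t^{\gamma/3}\rceil,\qquad q=\lfloor t^{1-2\gamma/3}\rfloor,$$

$$\theta=\min\left\{2,\ \frac{3(K+3)\alpha}u,\ \frac{7(1+\alpha)}H\right\},\qquad\varepsilon=\min\left\{1,\frac{\theta qM}n\right\}.$$

If $\omega$ is isolating, the instance has the $(1+\alpha,\varepsilon)$-property. This is Claim 9 when $\theta<2$, and it is trivial when $\theta=2$, since then $\varepsilon=1$. Also $\varepsilon n\ge1$, because $\theta\ge2^{-O(\sqrt v)}$ while $M\ge2^{v/q}$ and $q=o(\sqrt v)$.

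Since $u=\Theta(1/W)$ and $H=\Theta(1/\delta)$, the three terms of $\theta$ give

$$\frac1{\beta\theta}=\Omega\left(\frac{E-1}W\right)=\Omega(t^{1-\gamma/3}).$$

Thus $q\le1/(\beta\theta)$ for large $v$, and every target cluster has at least $M\ge\beta\theta qM\ge\beta\varepsilon n$ points. Finally,

$$\delta\,OPT\le3\delta HR\le3\xi r(K+1)v<r\eta v/4.\tag{8}$$

**Deciding satisfiability.** Draw $O(\exp(2v/W))$ independent weight vectors. Run the algorithm on each resulting instance, stopping it at its time bound. Accept if some returned solution costs less than $A+r\eta v/2$. By (7), an unsatisfiable formula is never accepted. By (7), (8) and Claim 8, a satisfiable formula is accepted with probability at least $2/3$.

We have $\log n=O(v/q+\log H+\log v)=O(v/q)$. The total time is therefore

$$2^{O(v/W+\sqrt v+t^{1-\gamma}v/q)}=2^{O(v^{1-\sigma\gamma/3})}.$$

Since $v\le s\,\mathrm{polylog}(s)$, this contradicts SH. □
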